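# A Short Proof of the Igelnik–Pao Theorem for Random Vector Functional Link Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Vector Functional Link (RVFL) network is a shallow neural network whose hidden layer is drawn at random and never trained. Needell, Nelson, Saab, Salanevich and Schavemaker, correcting a theorem of Igelnik and Pao, proved that these networks approximate continuous functions on compact domains and on compact manifolds, both on average and with high probability. We give an elementary proof of their theorems, for the same distribution of weights and biases. It rests on one integration by parts, which turns an explicit average of hidden nodes into any prescribed polynomial times a factor close to one. No Fourier analysis, universal approximation theorem, exponential concentration inequality or covering argument is used. The proof also shows that the activation function need not be Lipschitz, and that a single distribution serves for every accuracy.

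**Keywords:** Random Vector Functional Link, universal approximation, random features, Monte-Carlo method, smooth manifold

## 1 Introduction

A neural network with one hidden layer of $n$ nodes and activation function $\rho\colon\mathbb R\to\mathbb R$ computes a function

$$
f_n(x)=\sum_{k=1}^n v_k\,\rho(\langle w_k,x\rangle+b_k),\qquad x\in\mathbb R^N. \tag{1}
$$

Fitting all of its parameters is a nonconvex problem. In an RVFL network the input weights $w_k$ and biases $b_k$ are sampled once, and only the output weights $v_k$ are fitted, which is a linear problem. The basic theoretical question is whether randomly chosen nodes are rich enough to approximate a given function.

Igelnik and Pao [5] proposed a specific distribution for $(w_k,b_k)$ and stated a universal approximation theorem for it. Needell et al. [7] corrected the statement and its proof, and added non-asymptotic and manifold versions. Their argument smooths the target with a band-limited kernel, expands the result in cosines, and passes from a truncated cosine to $\rho$ through a second limit. Monte-Carlo sampling then bounds the mean square error. Their high-probability bound uses a Bennett-type inequality on a net of the domain. Salanevich and Schavemaker [11] follow a related Fourier route for ReLU networks with Gaussian weights.

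A second line of work [2, 4, 8, 12] transfers universality from deterministic networks to random ones. The shortest such arguments known to us are those of Sun, Gilbert and Tewari [12], by duality, and of Darges [2], by waiting for a sample to fall near each node of a fixed network. Both take the deterministic theorem of Leshno, Lin, Pinkus and Schocken [6, 9] as input. Their theorems for general $\rho$ assume that $\rho$ is continuous and that the distribution has full support. The Igelnik–Pao distribution has compact support, and the activations in [7] may be discontinuous everywhere.

In this paper we prove the theorems of [7] directly, and we borrow several ideas to do so. That differentiating a node in $w$ produces monomials in $x$ is the central observation of [6]. Hornik [3] showed that, for deterministic networks, small weights and an interval of biases suffice. Yehudai and Shamir [14] approximated polynomials by expectations of random nodes, using Legendre expansions and analytic activations. Our sampling step is Maurey's argument, as used in [1, 5, 7], and our probability bound is the usual amplification by independent trials. The simplification comes from identity (10) below. It applies the derivatives of [6] to a smooth coefficient function, and so produces in one step the integral that we sample.

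### 1.1 Notation

Throughout, $K\subset\mathbb R^N$ is a bounded Borel set of positive volume, and $\operatorname{rad}(K):=\sup_{x\in K}\|x\|_2$. For a finite Borel measure $\mu$ on $K$, the norm of $L^2(\mu)$ is written $\|\cdot\|_\mu$. We use the multi-index notation $x^\gamma$, $\partial^\gamma$, $|\gamma|$.

Given $\alpha,\Omega>0$, put $L:=\lceil\frac{2N}{\pi}\operatorname{rad}(K)\Omega-\frac12\rceil$ and $T:=\frac\pi2(2L+1)$. The *Igelnik–Pao distribution* $\mathrm{IP}(K,\alpha,\Omega)$ is the law of $(w,b)$, where

$$
w\sim\mathrm{Unif}([-\alpha\Omega,\alpha\Omega]^N),\qquad y\sim\mathrm{Unif}(K),\qquad u\sim\mathrm{Unif}([-T,T])
$$

are independent and $b:=-\langle w,y\rangle-\alpha u$. We set $Z:=(2\alpha\Omega)^N\cdot 2\alpha T$. The only property of $T$ that we use is

$$
\tfrac\pi2\le T\le\pi+2N\operatorname{rad}(K)\Omega. \tag{2}
$$

### 1.2 Main results

The activations considered in [7] satisfy one of two conditions:

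- **(A)** $\rho\in L^1(\mathbb R)\cap L^\infty(\mathbb R)$ and $\int_{\mathbb R}\rho=1$;
- **(B)** $\rho$ is differentiable, $\rho'\in L^1(\mathbb R)\cap L^\infty(\mathbb R)$ and $\int_{\mathbb R}\rho'=1$.

Our main goal is the corrected Igelnik–Pao theorem.

**Theorem 1** ([7, Theorems 1 and 5]). *Let $f\in C_c(\mathbb R^N)$ be nonzero, let $K:=\operatorname{supp}(f)$, and let $\rho$ satisfy (A) or (B). For every $\varepsilon>0$ there are $\alpha,\Omega>0$ with the following property. If the pairs $(w_k,b_k)$ are drawn independently from $\mathrm{IP}(K,\alpha,\Omega)$, then output weights can be chosen, as functions of these pairs, so that the networks (1) satisfy*

$$
\mathbb E\int_K|f(x)-f_n(x)|^2\,\mathrm dx<\varepsilon+O(1/n)\qquad\text{as }n\to\infty.
$$

A more precise and more general statement is Theorem 4 in Section 3.1. There $\Omega$ is arbitrary and $\alpha$ depends only on $\rho$.

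The non-asymptotic version follows from the mean square bound alone. It therefore needs no Lipschitz assumption, and it covers (B) as well as (A).

**Theorem 2** (cf. [7, Theorem 6]). *In Theorem 1, the choices can be made so that, for some $n_0$ and every $\eta\in(0,1)$,*

$$
\int_K|f(x)-f_n(x)|^2\,\mathrm dx<\varepsilon
$$

*with probability at least $1-\eta$ whenever $n\ge n_0\log(3/\eta)$.*

Theorem 5 in Section 3.2 specifies $n_0$ and recovers the explicit node count of [7, Theorem 6]. Finally, both results pass to manifolds.

**Theorem 3** (cf. [7, Theorems 7 and 8]). *Let $\mathcal M\subset\mathbb R^N$ be a smooth, compact $d$-dimensional manifold with a finite atlas of bounded charts, let $f\in C(\mathcal M)$, and let $\rho$ satisfy (A) or (B). Then the conclusions of Theorems 1 and 2 hold on $\mathcal M$ for a sum of RVFL networks on $\mathbb R^d$, one in each chart and each with at least $n$ nodes.*

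The full statement is Theorem 6 in Section 3.3. The introduction of [7] also contains abbreviated forms of the non-asymptotic results. These need a correction, which we explain in Remark 3.

### 1.3 Organization

Section 2 collects the standard facts that we use. Sections 3.1, 3.2 and 3.3 prove Theorems 1, 2 and 3, respectively. They rely on one lemma, which is stated in Section 3.1 and proved in Section 3.4. Section 4 compares the argument with earlier ones.

## 2 Materials and Methods

### 2.1 Polynomials and activation functions

We need two textbook facts.

- **(P1)** A continuous function on $\mathbb R^N$ can be approximated by polynomials uniformly on any bounded set (Weierstrass).
- **(P2)** Let $\rho$ be locally integrable on an open interval $I$, and let $m\ge1$. If $\int\rho\,\psi^{(m)}=0$ for all $\psi\in C_c^\infty(I)$, then $\rho$ agrees almost everywhere on $I$ with a polynomial.

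To see (P2), fix a compact subinterval of $I$. On it, sufficiently fine mollifications of $\rho$ have zero $m$th derivative, and they converge to $\rho$ in $L^1$. The polynomials of degree less than $m$ form a closed subspace of $L^1$, so $\rho$ belongs to it. The polynomials obtained on nested subintervals coincide.

Let $\rho$ be a locally bounded Borel function. We call $\alpha>0$ *admissible* for $\rho$ if $\rho$ does not agree almost everywhere on $(-\alpha,\alpha)$ with a polynomial. This is the only hypothesis on $\rho$ in Section 3.

*Under (A) or (B), every sufficiently large $\alpha$ is admissible.* In case (A) we take a bounded Borel representative of $\rho$. The choice is immaterial: $\langle w,x\rangle+b$ has a density for each $x$, so by Fubini's theorem each node is almost surely unchanged in $L^2(\mu)$. In case (B) we have $\rho(t)-\rho(s)=\int_s^t\rho'$ [10, Theorem 7.21]. Thus in both cases $\rho$ is bounded and not almost everywhere constant. If arbitrarily large $\alpha$ were inadmissible, the corresponding polynomials would coincide. Then $\rho$ would agree almost everywhere with a bounded polynomial, which is a constant.

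### 2.2 Least-squares output weights

Given $f\in L^2(\mu)$ and $n$ nodes $\rho(\langle w_k,\cdot\rangle+b_k)$, the *least-squares network* is the orthogonal projection of $f$ onto their span in $L^2(\mu)$. Its output weights are obtained by applying the pseudoinverse of the Gram matrix of the nodes to their inner products with $f$. They are therefore measurable functions of the $(w_k,b_k)$. No network built from the same nodes, or from a subset of them, has smaller error.

### 2.3 Smooth, compact manifolds

Let $\{(U_j,\phi_j)\}_{j\in J}$ be a finite atlas for $\mathcal M$. We take the open sets $K_j:=\phi_j(U_j)\subset\mathbb R^d$ to be nonempty and bounded. This is implicit in [7], where the distributions involve $\mathrm{Unif}(K_j)$ and $\operatorname{rad}(K_j)$.

Choose a partition of unity $\{\theta_j\}_{j\in J}$ with each $\theta_j$ compactly supported in $U_j$ [13]. Let $\hat f_j$ equal $(f\theta_j)\circ\phi_j^{-1}$ on $K_j$ and zero elsewhere. This function is continuous on $K_j$ and vanishes outside a compact subset of $K_j$, so $\hat f_j\in C_c(\mathbb R^d)$. Since $\sum_j\theta_j=1$,

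$$
f(x)=\sum_{j:\,x\in U_j}\hat f_j(\phi_j(x)),\qquad x\in\mathcal M. \tag{3}
$$

We write $\mu_j$ for the image under $\phi_j$ of the volume measure on $U_j$. It is a finite Borel measure on $K_j$.

## 3 Results

### 3.1 Proof of Theorem 1

We prove the following statement. Theorem 1 is the case in which $K=\operatorname{supp}(f)$, $\mu$ is Lebesgue measure on $K$, and $\alpha$ is supplied by Section 2.1.

**Theorem 4.** *Let $f\in C(\mathbb R^N)$, let $\mu$ be a finite Borel measure on $K$, and let $\alpha$ be admissible for $\rho$. Given $\varepsilon,\Omega_0>0$, there is $C>0$ such that, for all $\Omega\ge\Omega_0$ and $n\ge1$, the least-squares network $f_n$ on $n$ independent draws from $\mathrm{IP}(K,\alpha,\Omega)$ satisfies*

$$
\mathbb E\|f-f_n\|_\mu^2\le\frac\varepsilon6+\frac{CZ}{n}. \tag{4}
$$

*Proof.* We approximate $f$ by an integral of nodes and then sample the integral. The first step is the following lemma, proved in Section 3.4.

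**Lemma 1.** *For any $\tau,\delta>0$ there is a smooth function $a(w,b)$, supported in $\{\|w\|_2\le\delta,\ |b|\le\alpha\}$, such that*

$$
g(x):=\iint a(w,b)\,\rho(\langle w,x\rangle+b)\,\mathrm db\,\mathrm dw
$$

*satisfies $|f-g|\le\tau$ on $K$.*

Apply the lemma with $\tau^2\mu(K)\le\varepsilon/6$ and $\delta:=\min\{\alpha\Omega_0,\ \alpha/(2\operatorname{rad}(K))\}$. Choose $C>0$ with

$$
\iint a(w,b)^2\,\|\rho(\langle w,\cdot\rangle+b)\|_\mu^2\,\mathrm db\,\mathrm dw\le C.
$$

The integral is finite because $\rho$ is locally bounded. Neither $a$ nor $C$ depends on $\Omega$.

Conditionally on $y$, the pair $(w,b)$ is uniformly distributed on the set

$$
\{(w,b):\ \|w\|_\infty\le\alpha\Omega,\ \ |b+\langle w,y\rangle|\le\alpha T\},
$$

whose volume is $Z$. For every $y\in K$ this set contains the support of $a$. Indeed, on that support $\|w\|_\infty\le\alpha\Omega_0$ and $|b+\langle w,y\rangle|\le\frac32\alpha<\alpha T$, by (2). Hence the independent random functions

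$$
Y_k(x):=Z\,a(w_k,b_k)\,\rho(\langle w_k,x\rangle+b_k)
$$

satisfy $\mathbb EY_k(x)=g(x)$ and $\mathbb E\|Y_k\|_\mu^2\le CZ$. Their average is a network on the given nodes, so

$$
\mathbb E\|f-f_n\|_\mu^2
\le\mathbb E\Big\|f-\frac1n\sum_{k=1}^nY_k\Big\|_\mu^2
=\|f-g\|_\mu^2+\frac1n\int_K\operatorname{Var}Y_1(x)\,\mathrm d\mu(x)
\le\frac\varepsilon6+\frac{CZ}n.\qquad\square
$$

**Remark 1.**

1. The proof shows that (4) also holds for the explicit output weights $v_k=Za(w_k,b_k)/n$, with $a$ given by (8).
2. The least-squares network does not depend on $\varepsilon$. Hence $\mathbb E\|f-f_n\|_\mu^2\to0$ for each fixed admissible $\alpha$ and each fixed $\Omega>0$. In [7, Remark 1], exact convergence is obtained by letting $\alpha$ and $\Omega$ grow with $n$.

### 3.2 Proof of Theorem 2

The precise form of Theorem 2 is as follows.

**Theorem 5.** *In the setting of Theorem 4, put $n_0:=\lceil6CZ/\varepsilon\rceil$.*

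*(i) For every $\eta\in(0,1)$ and $n\ge n_0\log(3/\eta)$, we have $\|f-f_n\|_\mu^2<\varepsilon$ with probability at least $1-\eta$.*

*(ii) Fix any constants $c,\Sigma>0$. If $\Omega$ is sufficiently large, independently of $\eta$, then the same conclusion holds whenever*

$$
n\ge\frac{cX\log(3/\eta)}{\log(1+1/X)},\qquad\text{where}\quad
X:=\frac{\Sigma\,\alpha\,(\Omega/\pi)^N\big(\pi+2N\operatorname{rad}(K)\Omega\big)}{\sqrt\varepsilon}. \tag{5}
$$

The requirement on $n$ in [7, Theorem 6] is (5) with $3/\eta$ multiplied by a covering number of $K$. That number is at least one, so part (ii) implies their theorem.

*Proof.* (i) Among the $n$ nodes, form $\lfloor n/n_0\rfloor$ disjoint blocks of size $n_0$. By (4), the least-squares network on one block has expected squared error at most $\varepsilon/3$. By Markov's inequality, its squared error is at least $\varepsilon$ with probability at most $1/3$. The blocks are independent, and $f_n$ is at least as accurate as the best of them. Therefore

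$$
\mathbb P\big(\|f-f_n\|_\mu^2\ge\varepsilon\big)\le3^{-\lfloor n/n_0\rfloor}\le3e^{-n/n_0}\le\eta.
$$

(ii) Let $\Omega\to\infty$ with the other data fixed, so that $X\to\infty$. By (2) we have $Z\le2(2\pi\alpha)^N\sqrt\varepsilon\,X/\Sigma$, and thus $n_0=O(X)$. On the other hand, $cX/\log(1+1/X)\ge cX^2$. For large $\Omega$, condition (5) therefore implies $n\ge n_0\log(3/\eta)$. $\square$

**Remark 2.** As in [7, Theorem 6], the count (5) is explicit in parameters $\alpha,\Omega$ whose existence is part of the assertion. Our $\Omega$ may be larger than the one produced by the proof in [7]. We do not reproduce the estimates of $\alpha$ and $\Omega$ for Hölder continuous $f$ that are sketched in the remarks of that paper.

### 3.3 Results on submanifolds of Euclidean space

We use the notation of Section 2.3. Let $\alpha$ be admissible for $\rho$. For each $j\in J$, draw $n_j$ independent pairs from $\mathrm{IP}(K_j,\alpha,\Omega_j)$, and let $\tilde f_j$ be the least-squares network for $\hat f_j$ in $L^2(\mu_j)$. Following the architecture of [7], set

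$$
\tilde f(x):=\sum_{j:\,x\in U_j}\tilde f_j(\phi_j(x)),\qquad x\in\mathcal M.
$$

**Theorem 6.** *Let $f\in C(\mathcal M)$ and $\varepsilon>0$.*

*(i) For any fixed $\Omega_j>0$,*

$$
\mathbb E\int_{\mathcal M}|f-\tilde f|^2\,\mathrm dx\le\varepsilon+O\big(1/\min_j n_j\big).
$$

*(ii) Fix any constants $c,\Sigma_j>0$. If the $\Omega_j$ are sufficiently large, then for every $\eta\in(0,1)$ we have $\int_{\mathcal M}|f-\tilde f|^2\,\mathrm dx<\varepsilon$ with probability at least $1-\eta$, provided that for each $j$*

$$
n_j\ge\frac{cX_j\log(3|J|/\eta)}{\log(1+1/X_j)},\qquad
X_j:=\frac{|J|\,\Sigma_j\,\alpha\,(\Omega_j/\pi)^d\big(\pi+2d\operatorname{rad}(K_j)\Omega_j\big)}{\sqrt\varepsilon}. \tag{6}
$$

*Proof.* By (3), the Cauchy–Schwarz inequality and the definition of $\mu_j$,

$$
\int_{\mathcal M}|f-\tilde f|^2\,\mathrm dx\le|J|\sum_{j\in J}\|\hat f_j-\tilde f_j\|_{\mu_j}^2. \tag{7}
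$$

For (i), apply Theorem 4 to each term of (7) with accuracy $\varepsilon/|J|^2$. For (ii), apply Theorem 5(ii) with the same accuracy and failure probability $\eta/|J|$, and take a union bound over $J$. $\square$

Part (i) gives [7, Theorem 7]. With $\Sigma_j=4\sqrt{\operatorname{vol}(\mathcal M)}\,\|\hat f_j\|_\infty\|\rho\|_\infty\operatorname{vol}(K_j)$, condition (6) is the requirement of [7, Theorem 8] with its covering numbers removed, so part (ii) gives that theorem. A chart with $\hat f_j=0$ has $\tilde f_j=0$ and needs no condition. This proves Theorem 3.

**Remark 3.** In [7, Theorems 2 and 3], the precise node counts are abbreviated to $n\ge C\varepsilon^{-1}\log(\eta^{-1}/\varepsilon)$, with $C$ described as independent of $\varepsilon$. This overlooks the dependence of $\alpha$ and $\Omega$ on $\varepsilon$. Read literally, the abbreviated statements are false, which is why we have proved the precise ones.

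For a counterexample, take $N=1$ and $\rho(z)=\max\{0,1-|z|\}$. Let

$$
f(x)=j^{-1}\sin^2(8^j\pi x)\quad\text{on }[2^{-j},2^{1-j}],\qquad j\ge1,
$$

and let $f=0$ elsewhere, so that $f\in C_c(\mathbb R)$. The $j$th interval consists of $4^j$ periods. On each period, the squared $L^2$ distance from $f$ to the affine functions is $8^{-j}/(8j^2)$, because $\cos2\pi t$ is orthogonal to $1$ and $t$ on $[0,1]$.

Every network (1) is piecewise affine with at most $3n$ breakpoints. If $n\le4^j/6$, it is affine on at least half of these periods, so its squared error is at least $\varepsilon_j:=2^{-j}/(16j^2)$. Thus squared error below $\varepsilon_j$ requires $n>4^j/6$, whereas $\varepsilon_j^{-1}\log(1/\varepsilon_j)=O(j^32^j)$. The same example works on a circle with arc-length charts.

### 3.4 Proof of the technical lemma

*Proof of Lemma 1.* By (P1), choose $m\ge1$ and a polynomial $P(x)=\sum_{|\gamma|\le m}c_\gamma x^\gamma$ with $|f-P|\le\tau/2$ on $K$. Since $\alpha$ is admissible, (P2) provides $\psi\in C_c^\infty((-\alpha,\alpha))$ with $\int\rho\,\psi^{(m)}=1$. The function

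$$
h(t):=\int_{\mathbb R}\rho(s)\,\psi^{(m)}(s-t)\,\mathrm ds
$$

is continuous by dominated convergence, and $h(0)=1$. Since $K$ is bounded, we may decrease $\delta$ so that

$$
|P(x)|\,|h(\langle w,x\rangle)-1|\le\tau/2\qquad\text{for all }x\in K\text{ and }\|w\|_2\le\delta.
$$

Let $\chi$ be a smooth probability density supported in $\{\|w\|_2\le\delta\}$, and define

$$
a(w,b):=\sum_{|\gamma|\le m}c_\gamma\,\partial^\gamma\chi(w)\,\psi^{(m-|\gamma|)}(b). \tag{8}
$$

This function is smooth and has the required support. For fixed $s$ and $x$, integration by parts in $w$ gives

$$
\int\partial^\gamma\chi(w)\,\psi^{(m-|\gamma|)}(s-\langle w,x\rangle)\,\mathrm dw
=x^\gamma\int\chi(w)\,\psi^{(m)}(s-\langle w,x\rangle)\,\mathrm dw, \tag{9}
$$

since the sign from each integration by parts cancels the sign from the chain rule. The integral on the right is the same for every $\gamma$.

Now substitute $s=\langle w,x\rangle+b$ in the definition of $g$ and apply (9). All integrands are bounded and compactly supported, so Fubini's theorem gives

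$$
g(x)=\int\rho(s)\int a(w,\,s-\langle w,x\rangle)\,\mathrm dw\,\mathrm ds
=P(x)\int\chi(w)\,h(\langle w,x\rangle)\,\mathrm dw. \tag{10}
$$

By the choice of $\delta$ and $\chi$, we have $|g-P|\le\tau/2$ on $K$. Hence $|f-g|\le\tau$ on $K$. $\square$

## 4 Discussion

The proof of the Igelnik–Pao theorem given here consists of Weierstrass's theorem, fact (P2), identity (10) and the formula for the variance of a sample mean. It shortens the argument of [7] in three places.

1. Identity (10) replaces the band-limited kernel, Fourier inversion, the truncated cosine and the iterated limit in $\alpha$ and $\Omega$. It uses $\rho$ only on a bounded interval, so conditions (A) and (B) do not need separate representations.
2. Markov's inequality on independent blocks replaces the Bennett-type inequality, the net and the Lipschitz estimates.
3. Allowing an arbitrary finite measure in Theorem 4 reduces both manifold theorems to the single inequality (7), with no Jacobian bounds.

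The transfer arguments of [2, 12] rest on the deterministic universal approximation theorem. Its standard proof [6, 9] reduces to one variable through ridge functions, places mollifications of $\rho$ in the closed span of the nodes by Riemann sums, and takes iterated difference quotients. A further argument then passes to random nodes. None of these steps is needed here, because (8) is already a function that can be sampled. Avoiding Riemann sums is also what allows $\rho$ to be merely measurable.

The constant $C$ in (4) depends on the degree and coefficients of an approximating polynomial, and it may be very large. By Remark 3, the rate $\varepsilon^{-1}\log(1/\varepsilon)$ cannot hold for all continuous targets. It would be interesting to know which rates formula (8) yields for smooth targets when $\chi$ and $\psi$ are chosen well.

## References

[1] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39 (1993), 930–945.

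[2] J. E. Darges. On high probability of universal approximation in random basis expansions with non-continuous weight sampling. arXiv:2607.16551, 2026.

[3] K. Hornik. Some new results on neural network approximation. *Neural Networks* 6 (1993), 1069–1072.

[4] G.-B. Huang, L. Chen and C.-K. Siew. Universal approximation using incremental constructive feedforward networks with random hidden nodes. *IEEE Trans. Neural Networks* 17 (2006), 879–892.

[5] B. Igelnik and Y.-H. Pao. Stochastic choice of basis functions in adaptive function approximation and the functional-link net. *IEEE Trans. Neural Networks* 6 (1995), 1320–1329.

[6] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6 (1993), 861–867.

[7] D. Needell, A. A. Nelson, R. Saab, P. Salanevich and O. Schavemaker. Random vector functional link networks for function approximation on manifolds. *Front. Appl. Math. Stat.* 10 (2024), 1284706. arXiv:2007.15776.

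[8] A. Neufeld and P. Schmocker. Universal approximation property of Banach space-valued random feature models including random neural networks. arXiv:2312.08410.

[9] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8 (1999), 143–195.

[10] W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[11] P. Salanevich and O. Schavemaker. Efficient uniform approximation using Random Vector Functional Link networks. arXiv:2306.17501.

[12] Y. Sun, A. Gilbert and A. Tewari. On the approximation properties of random ReLU features. arXiv:1810.04374.

[13] L. W. Tu. *An Introduction to Manifolds*, 2nd ed. Springer, 2011.

[14] G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *Advances in Neural Information Processing Systems* 32 (2019). arXiv:1904.00687.
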